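\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\title{The spectrum of small oscillations in the Ising spin glass\\ on a Poisson random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Ising spin glass on a Poisson random graph of fixed mean connectivity (the Viana--Bray model), with bounded symmetric couplings and no external field, at every positive temperature up to and including the critical one. We show that the Gibbs measure has a local limit, and we determine the low-lying spectrum of the Hessian of the Bethe free energy in the pure states of this limit. The integrated density of states is asymptotic to a positive multiple of $\lambda^{3/2}$, the constant is given by a variational formula, and the spectral weight is not concentrated on rare sites. We also prove that the equilibrium autocorrelation of the Glauber dynamics approaches its limit no faster than $t^{-1/2}$. The proofs combine the M\'ezard--Parisi formula with a martingale description of full replica symmetry breaking.
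\end{abstract}

\section{Introduction}

Full replica symmetry breaking (full-RSB) describes a glass that is critical throughout its low temperature phase \cite{MPV}. For the Sherrington--Kirkpatrick (SK) model this picture leads to three classical predictions about a single equilibrium state.
\begin{itemize}
\item The state is marginally stable, and its spin glass susceptibility is infinite.
\item The Hessian of the free energy has no gap, and its density of eigenvalues behaves like $\sqrt\lambda$ near zero \cite{BM,Plefka}.
\item Time correlations decay as $t^{-\nu}$, with $\nu=1/2$ at the critical temperature and a smaller exponent below it \cite{SZ}.
\end{itemize}
The Parisi formula for the SK model was proved by Guerra and Talagrand \cite{Guerra,Tala}, and Lopatto has recently shown that its minimizer is full-RSB \cite{Lopatto}.

For sparse graphs the RSB scheme is due to M\'ezard and Parisi \cite{MP}. On Poisson graphs it gives a bound on the free energy \cite{FL,PT}, and this bound is now known to be exact \cite{OpenAI,Panchenko}. These theorems give the free energy as an infimum. They do not describe the fluctuations inside a state.

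Parisi \cite{Parisi} stated the conjecture that the states of the diluted model are marginally stable. He singled out the spectrum of small oscillations as a quantity for which finitely many RSB steps should give a qualitatively wrong answer. With this motivation, Concetti \cite{Concetti,Concetti2} formulated the full-RSB theory on random regular graphs in terms of martingales and changes of measure, and left its physical consequences open.

Even if marginal stability is granted, the spectrum does not follow from random matrix theory as it does in the SK model. The Hessian is a random operator on a tree, with correlated entries whose law is not known explicitly. For operators on trees with independent disorder, one usually finds at the edge a very thin tail produced by rare regions.

In this paper we determine the edge of this spectrum for the model considered in \cite{Parisi}, the zero field spin glass on a Poisson graph, assuming bounded symmetric couplings. The square root law holds, in integrated form, at every connectivity and every positive temperature at or below the critical one. Under the same assumptions the equilibrium relaxation is at least as slow as $t^{-1/2}$. Both results concern the local limit of the actual Gibbs measure, with no perturbation of the Hamiltonian. Random regular graphs are not covered.

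We use the M\'ezard--Parisi formula as an input. The martingale formalism is that of \cite{Concetti}, with an arbitrary filtration in place of the Brownian one. One step of the proof of marginal stability adapts the trapezoid argument used for the SK model in \cite{Lopatto}.

The paper is organized as follows. Section 2 presents the model and the results. Section 3 represents the pure states by a martingale order parameter, and Section 4 proves that they are marginally stable. Section 5 computes the edge of the spectrum, and Section 6 treats the dynamics. The appendix proves the existence of the local limit.

\section{The model}

The graph $\mathcal G_N$ has $N$ vertices and a Poisson$(cN/2)$ number of edges, with independent uniform endpoints. A configuration $\sigma\in\{-1,1\}^N$ has Gibbs weight
\[
\frac1{Z_N}\exp\Big(\beta\sum_{ij\in\mathcal G_N}J_{ij}\sigma_i\sigma_j\Big),\qquad 0<\beta<\infty .
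\]
Throughout, the couplings are i.i.d., symmetric, bounded and almost surely nonzero. We put $\theta=\tanh\beta J$ and $\bar\theta=\|\theta\|_\infty<1$. The temperature is at or below the critical one \cite{VB,GT} when
\begin{equation}\label{SG}
c\,\E\theta^2\ge1 .
\end{equation}
The positive constants $C,\kappa$, and those implicit in $\asymp$, depend only on $c$, $\beta$ and the law of $J$, unless a subscript says otherwise.

Let $\TT$ be the Poisson$(c)$ Galton--Watson tree with root $o$. We write $|v|$ for the depth of a vertex and $\TT_n$ for the tree cut at depth $n$.

\begin{proposition}\label{local}
Let $\sigma$ be sampled from the Gibbs measure. For every $\beta$, the law of $(\mathcal G_N,J,\sigma)$ seen from a uniform vertex converges locally to the law of a triple $(\TT,J,\sigma)$. Given $(\TT,J)$, the law of $\sigma$ is a Gibbs measure on $\TT$.
\end{proposition}

\paragraph{Pure states.} Take the Gibbs measure on $\TT_n$ with the spins at depth $n$ fixed to their values in $\sigma$. As $n\to\infty$ it converges almost surely to an extremal Gibbs measure, which is a Markov chain on the tree \cite[Chapters 7 and 12]{Georgii}. We call this random measure the \emph{pure state} and denote it by $\langle\cdot\rangle$. Put
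\[
\chi_{uv}=\langle\sigma_u\sigma_v\rangle-\langle\sigma_u\rangle\langle\sigma_v\rangle,\qquad s_v=\sqrt{\chi_{vv}},\qquad \rho_{uv}=\frac{\chi_{uv}}{s_us_v},
\]
and $p_e=\rho_e^2$ for an edge $e$. By the Markov property, $\rho_{uv}$ is the product of the $\rho_e$ along the path from $u$ to $v$.

A function of the tree, its couplings and the pure state is \emph{covariant} if its definition does not use the root. Local limits satisfy the mass transport principle \cite{AL}: $\E\sum_vF(o,v)=\E\sum_vF(v,o)$ for covariant $F$ that are nonnegative or absolutely summable in expectation.

\paragraph{The Hessian.} As a function of the magnetizations, the Bethe free energy is the sum of the free energies of the edges, minus $\deg v-1$ times that of each vertex $v$. In units of the temperature, the Hessian of each term is an inverse covariance matrix. The total Hessian in the pure state is therefore
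\begin{equation}\label{H}
H_{vv}=\frac1{s_v^2}\Big(1+\sum_{w\sim v}\frac{p_{vw}}{1-p_{vw}}\Big),\qquad
H_{vw}=-\frac{\rho_{vw}}{s_vs_w(1-p_{vw})}\quad(w\sim v).
\end{equation}
One has $H\chi=I$ entrywise. Hence, for finitely supported $\psi$, the number $\psi\cdot H\psi$ is the variance of $(H\psi)\cdot\sigma$, and is nonnegative. We regard $H$ as an operator on $\ell^2(\TT)$ through its Friedrichs extension. Let $\cN_o(\lambda)$ be the mass of $[0,\lambda]$ under its spectral measure at the root. The integrated density of states is $\cN(\lambda)=\E\,\cN_o(\lambda)$.

\paragraph{Results.} For a covariant function $W$ of a directed edge, put
\[
\|W\|_k^k=\E\sum_{w\sim o}|W_{ow}|^k,\qquad (\cL W)_{vw}=\sum_{z\sim w,\ z\ne v}p_{wz}W_{wz}.
\]
We call $W$ a \emph{replicon mode} if $W\ge0$, $\cL W=W$ and $\|W\|_k<\infty$ for all $k$.

\begin{theorem}\label{main}
Assume \eqref{SG}. Then
\begin{equation}\label{edge}
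\cN(\lambda)\sim\frac{2\cA}{3\pi}\,\lambda^{3/2}\qquad\text{as }\lambda\downarrow0,
\end{equation}
where $\cA\in(0,\infty)$ is the following maximum over replicon modes:
\begin{equation}\label{amp}
\cA=\max_W\ \frac12\,\E\Big[\,3s_o^2\sum_{w\sim o}(pW)_{ow}-\sum_{\substack{w,y,z\sim o\\ \text{distinct}}}(pW)_{ow}(pW)_{oy}(pW)_{oz}\Big].
\end{equation}
Moreover $\E\,\cN_o(\lambda)^k\le C_k\lambda^{3k/2}$ for all $k\ge1$ and $0<\lambda\le1$.
\end{theorem}

The last bound excludes an explanation by rare sites. If the soft modes were localized on a fraction $\lambda^{3/2}$ of the vertices, all moments of $\cN_o(\lambda)$ would be of order $\lambda^{3/2}$.

In the Glauber dynamics, each spin is resampled at rate one from its conditional law. We start it from the Gibbs measure.

\begin{theorem}\label{dyn}
Assume \eqref{SG}. The limit $\mathcal C(t)=\lim_N N^{-1}\sum_i\E\,\sigma_i(0)\sigma_i(t)$ exists and decreases to $q_{EA}=\E\langle\sigma_o\rangle^2$ as $t\to\infty$. For all $t\ge1$,
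\[
\mathcal C(t)-q_{EA}\ge\kappa\,t^{-1/2}.
\]
\end{theorem}

Both proofs start from a two-sided form of marginal stability.

\begin{proposition}\label{marg}
Assume \eqref{SG}, and let $a_n=\E\sum_{|v|=n}\chi_{ov}^2$. Then $\kappa\le a_n\le C$ for all $n$.
\end{proposition}

\section{The martingale representation of the pure states}

In the first subsection we define the full-RSB expectation on a general filtration. In the second we obtain a solution of the cavity equation with the equilibrium free energy. In the last we relate it to the pure states.

\subsection{Non-linear expectation values}

A \emph{hierarchy} is a probability space $(\Omega,\cF,\PP)$ with increasing $\sigma$-algebras $\cF_x$, indexed by the dyadic $x\in[0,1]$, with $\cF_1=\cF$. We write $\E_x=\E[\,\cdot\,|\cF_x]$. Independent copies live on the product hierarchy. Graphs and couplings are always placed in $\cF_0$.

Let $r$ be a power of two and $x_j=j/r$. For bounded $\xi$ define
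\begin{equation}\label{rec}
Y_r=\xi,\qquad Y_{j-1}=\frac1{y_j}\log\E_{x_{j-1}}e^{y_jY_j},
\end{equation}
with exponents $y_j=x_j$ unless stated otherwise. Put $\cE_r\xi=\E Y_0$ and
\[
D_r=\exp\sum_{j=1}^rx_j(Y_j-Y_{j-1})=\exp\Big(\xi-\frac1r\sum_{j=0}^{r-1}Y_j\Big).
\]
Then $\E_0D_r=1$. This is the optimal density in the auxiliary variational problem of \cite{Concetti}.

\begin{lemma}\label{tilt}
Let $|\xi|\le B$. The following hold with $C_B=e^{O(1+B)}$, uniformly over hierarchies.
\begin{enumerate}
\item[(a)] Two nondecreasing sequences of exponents in $(0,1]$ that differ by at most $\epsilon$ give values of $Y_j$ that differ by at most $C_B\epsilon$.
\item[(b)] As $r\to\infty$, $Y_{rx}$ converges uniformly at rate $C_B/r$ to a limit $Y(x)$. The density $D_r$ converges in $L^1$ at rate $C_B/\sqrt r$ to $D=\exp(\xi-\int_0^1Y(x)dx)$, where the integral is the limit of the dyadic Riemann sums. We put $\cE\xi=\E Y(0)$ and call $\PP^\xi=D\,\PP$ the \emph{tilt} by $\xi$.
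\item[(c)] If $|\xi-\xi'|\le b$, then $e^{-2b}\le D/D'\le e^{2b}$.
\item[(d)] One has $(\PP^\xi)^\eta=\PP^{\xi+\eta}$ and $\cE(\xi+\eta)=\cE\xi+\cE^\xi\eta$, where $\cE^\xi$ is computed under $\PP^\xi$. For a sum of functions of independent factors, $\cE$ is additive and the tilt is a product measure.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality $Y$ is a supermartingale bounded by $B$. Hence
\begin{equation}\label{qv}
\E_{x_i}\sum_{j>i}(Y_j-Y_{j-1})^2\le4B^2 .
\end{equation}
The derivative of $Y_{j-1}$ in $y_j$ lies between $0$ and $e^{2B}\E_{x_{j-1}}(Y_j-Y_{j-1})^2$. It is transmitted to $Y_i$ by a conditional expectation with density $\exp\sum_{i<l<j}y_l(Y_l-Y_{l-1})$, which is at most $e^{2B}$ by summation by parts. With \eqref{qv} this proves (a).

Two consecutive steps with equal exponents merge into one. So (a) compares the grids $r$ and $2r$ with error $C_B/r$. By \eqref{qv}, their Riemann sums differ by at most $C_B/\sqrt r$ in $L^1$. This gives (b). Part (c) holds because \eqref{rec} is $1$-Lipschitz in the uniform norm.

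For finite $r$, part (d) follows by induction, since the tilt gives step $j$ the conditional density $e^{x_j(Y_j-Y_{j-1})}$. By (b), the recursion for $\eta$ can be replaced by one on a fixed grid, with an error that is uniform in the underlying measure. On a fixed grid it is continuous in the density, so (d) passes to the limit.
\end{proof}

The lemma also applies conditionally on $\cF_0$. We use it with $B$ proportional to the size of $\TT_n$, which has all exponential moments.

\paragraph{Order parameters.} An \emph{order parameter} is a random variable $m\in[-1,1]$ on a hierarchy. A \emph{word} is an expression built from $m$ by products and the operators $\E_x$. We write $m\simeq m'$ if corresponding words have equal expectations, and $m_n\to m$ if these expectations converge. This is the adapted distribution of Hoover and Keisler \cite{HK}. We call $m$ symmetric if $m\simeq-m$.

Every sequence of order parameters has a convergent subsequence. Indeed, take a weak limit of the joint laws of the countably many words, and let $\cF_x$, $x<1$, be generated by the coordinates of the words $\E_yW$ with $y\le x$. The identities defining products and conditional expectations pass to the limit.

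Let $\xi$ be a continuous function of finitely many independent order parameters. By Lemma \ref{tilt} and polynomial approximation, $Y(x)$ and $D$ are $L^1$ limits of polynomials in words, uniformly over hierarchies. So $\cE\xi$ and the expectations of words under $\PP^\xi$ depend only on the classes of the order parameters, and do so continuously.

\subsection{The cavity equation}

Let $Km=\theta m$, with a new coupling. For order parameters $a,b$ taken independently, put
\[
\cB(a,b)=-\cE\log(1+ab),\qquad a*b=\frac{a+b}{1+ab}\ \text{ under the tilt by }\log(1+ab).
\]
One of $a,b$ will always be a $*$-product of a fixed or Poisson number of factors of the form $Km$, so Lemma \ref{tilt} applies. By part (d), the product $*$ is commutative and associative, and
\begin{equation}\label{cocycle}
\cB(a,b)+\cB(a*b,a')=\cB(b,a')+\cB(a,b*a').
\end{equation}
Let $d$ be Poisson$(c)$ and let $m_i$ be independent copies of $m$. The cavity map and the free energy functional are
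\begin{gather*}
Tm=Km_1*\cdots*Km_d,\\
\Phi[m]=\frac c2\,\E\log\cosh\beta J+\cE\log\sum_{\sigma=\pm1}\prod_{i\le d}(1+\sigma\theta_im_i)+\frac c2\,\cB(Km,m).
\end{gather*}
The empty product is $0$. A subscript $r$ denotes the same objects defined with $\cE_r$ and $D_r$.

The last exponent in \eqref{rec} is $1$, so $\Phi_r$ sees $m$ only through $\E_{x_{r-1}}m$. It is the M\'ezard--Parisi functional with parameters $x_1,\dots,x_{r-1}$, evaluated on the tower of conditional laws of this variable. The M\'ezard--Parisi formula \cite{OpenAI,Panchenko} states that $N^{-1}\E\log Z_N$ converges to the infimum $\Phi_*$ of such functionals over all finite towers and all parameters. With Lemma \ref{tilt} it gives
\begin{equation}\label{MPf}
\min\Phi_r\to\Phi_*,\qquad \Phi[m]\ge\Phi_*\ \text{ for every }m .
\end{equation}

\paragraph{Cascades.} We recall some standard facts \cite[Chapters 2 and 4]{book}. Let $(w_\omega)$ be the Ruelle cascade with parameters $x_1,\dots,x_{r-1}$, and let $(m^\omega)$ be the hierarchical array generated by the tower of $m$. If $Z$ is positive and affine in each of several independent copies, then $\cE_r\log Z=\E\log\sum_\omega w_\omega Z^\omega$. Reweighting the cascade by $Z^\omega$ reproduces the tilt $D_r$, and does not change the law of the genealogical tree $\tau$ of $k$ sampled leaves.

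Give the time $x_j$ to a branch point of $\tau$ at depth $j$, so that identical leaves separate at time $x_{r-1}$. Every such tree has positive probability, and the separation time of two leaves is uniform on $\{x_0,\dots,x_{r-1}\}$. The multi-overlap $Q_\tau(m)=\E\,m^{\omega_1}\cdots m^{\omega_k}$ is the expectation of a word. To form it, put $m$ at each leaf, and at a branch point of time $x$ multiply the conditional expectations $\E_x$ of the children. For symmetric $a,b$, expanding the logarithm gives
\begin{equation}\label{psd}
\cB(a,b)=\lim_r\cB_r(a,b),\qquad \cB_r(a,b)=\sum_{k\text{ even}}\frac1k\,\E_\tau\, Q_\tau(a)Q_\tau(b),
\end{equation}
where $\E_\tau$ averages over trees with $k$ leaves.

\paragraph{Variations.} A mixture of order parameters is an $\cF_0$-measurable random choice among them. The operations $K$, $*$, $\cB$ and $Q_\tau$ are affine under mixtures, and we extend them linearly to formal signed combinations of symmetric order parameters. If $\eta,\eta'$ have total mass zero, then \eqref{cocycle} gives
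\begin{equation}\label{adj}
\cB(\eta*b,\eta')=\cB(\eta,b*\eta').
\end{equation}
By \eqref{psd}, both $\cB$ and
\begin{equation}\label{norm}
(\eta,\eta'):=\cB(K\eta,\eta')=\lim_r\sum_{k\text{ even}}\frac{\E\theta^k}k\,\E_\tau\,Q_\tau(\eta)Q_\tau(\eta')
\end{equation}
are positive semidefinite. We write $\|\eta\|^2=(\eta,\eta)$.

Let $m_t=m+t\delta$, with $\delta=m'-m$, be the mixture of $m$ and $m'$. Put $\varphi(t)=\Phi[m_t]$ and $\gamma=K\delta$. Differentiating a Poisson average inserts one more factor. Hence $\frac d{dt}Tm_t=c\,\gamma*Tm_t$ and
\begin{equation}\label{der}
\varphi'(t)=c\,(\delta,m_t-Tm_t),\qquad \varphi''(t)=c\|\delta\|^2-c^2\cB(\gamma,\gamma*Tm_t).
\end{equation}
Now $Tm_t=\pi*\pi$, where $\pi$ is defined like $Tm_t$ with mean $c/2$. So \eqref{adj} gives
\begin{equation}\label{fourth}
\varphi''''(t)=-c^4\,\cB(\gamma*\gamma*\pi,\ \gamma*\gamma*\pi)\le0 .
\end{equation}

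\paragraph{A solution.} By compactness $\Phi_r$ has a minimizer $m^{(r)}$. We may take it symmetric and $\cF_{x_{r-1}}$-measurable, with $\cF_x$ constant on each interval $[x_j,x_{j+1})$. Formula \eqref{der} also holds at finite $r$. With $\delta=T_rm^{(r)}-m^{(r)}$ it reads $0\le\varphi'(0)=-c\|\delta\|_r^2$. Thus the arrays of $m^{(r)}$ and $T_rm^{(r)}$ have the same moments. An array determines its tower by the law of large numbers, so $T_rm^{(r)}\simeq m^{(r)}$. By Lemma \ref{tilt}(b) and \eqref{MPf}, a limit point $m^\circ$ satisfies
\begin{equation}\label{m0}
Tm^\circ\simeq m^\circ,\qquad\Phi[m^\circ]=\Phi_* .
\end{equation}

\subsection{From the order parameter to the pure states}

On a finite tree with fields $m_v\in[-1,1]$, consider the weight
\[
\prod_{uv}(1+\theta_{uv}\sigma_u\sigma_v)\prod_v\frac{1+m_v\sigma_v}2,
\]
and let $Z$ be its sum over $\sigma$. In the \emph{depth $n$ model} built on $m$, the tree is $\TT_n$, the fields at depth $n$ are independent copies of $m$, and the other fields vanish. One tilts by $\log Z$ and then samples $\sigma$ from the weight. Since the last exponent is $1$, it is equivalent to adjoin uniform spins to $\cF_1$ and to tilt by the logarithm of the weight. By Lemma \ref{tilt}(d), summing out the last generation gives the depth $n-1$ model built on $Tm$.

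The models built on $m^\circ$ are therefore consistent. They define a triple $(\TT,J,\sigma)$ in which the conditional law of $\sigma$ is a Gibbs measure. The appendix shows that this is the limit in Proposition \ref{local}.

\begin{lemma}\label{pure}
There is a symmetric order parameter $m$ with $Tm\simeq m$ and $\Phi[m]=\Phi_*$ that has the following property. Given $\TT_n$ and its couplings, the restriction of the pure state to $\TT_n$ has the law of the Gibbs measure of the depth $n$ model built on $m$.
\end{lemma}

\begin{proof}
Let $\hat m$ be a spin of conditional mean $m^\circ$, adjoined to $\cF_1$ only. By Lemma \ref{tilt}(d), the spins of the depth $n$ model built on $m^\circ$ can be generated by the model built on $\hat m$, with the copies of $\hat m$ as boundary spins.

Let $M_n$ be the magnetization of the root given the spins at depth $n$. Then $M_n\simeq T^n\hat m$, and this holds inside the depth $n'$ model for every $n'\ge n$. The $M_n$ form a backward martingale, so they are Cauchy in $L^2$. Hence $T^n\hat m$ converges to a symmetric order parameter $m$, and $Tm\simeq m$ by continuity.

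For $x<1$ we have $\E_xM_n=\E_x\sigma_o$ and $\E_x\hat m=\E_xm^\circ$, while $\sigma_o\simeq\hat m$. The functional $\Phi$ depends only on these conditional expectations. So $\Phi[T^n\hat m]=\Phi_*$ for all $n$, and $\Phi[m]=\Phi_*$.

Finally, take the Gibbs measure with boundary condition $\sigma$ at depth $n+k$. Its restriction to $\TT_n$ is the Gibbs measure of the depth $n$ model built on $T^k\hat m$. Let $k\to\infty$.
\end{proof}

From now on $m$ denotes this order parameter. For a fixed finite rooted tree $\mathsf T$ with $|\mathsf T|$ edges, put an independent copy of $m$ at \emph{every} vertex, and let $\E_{\mathsf T}$ be the expectation under the tilt by $\log Z$. For a nonnegative function $F$ of a measure on $\{-1,1\}^{\mathsf T}$,
\begin{equation}\label{mecke}
\E\sum_{\iota:\mathsf T\hookrightarrow\TT}F\big(\langle\cdot\rangle|_{\iota\mathsf T}\big)=c^{|\mathsf T|}\,\E_{\mathsf T}F,
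\end{equation}
where the sum runs over root-preserving embeddings. Indeed, Mecke's formula attaches an independent Poisson tree to each vertex of $\mathsf T$. Summing out such a tree produces a copy of $m$, since $Tm\simeq m$.

\section{The marginal stability}

In this section we prove Proposition \ref{marg}. We first show that $a_n\asymp\Lambda^n$ for some $\Lambda$. Extremality then gives $\Lambda\le1$, and the minimality of $\Phi[m]$ gives $\Lambda\ge1$.

\subsection{Correlations along subtrees}

\begin{lemma}\label{sub}
There is $\Lambda>0$ such that $a_n\asymp\Lambda^n$. For every rooted tree $\mathsf T$ with at most $k$ leaves,
\begin{equation}\label{steiner}
\E\sum_{\iota:\mathsf T\hookrightarrow\TT}\ \prod_{e\in\iota\mathsf T}p_e\ \asymp_k\ \Lambda^{|\mathsf T|}.
\end{equation}
The same holds with an additional factor $s_v^2$ at the root and at each leaf. Also $p_e\le\bar\theta^2$.
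\end{lemma}

\begin{proof}
Cut an edge $uv$ of a finite tree. Let $\mu,\mu'$ be the magnetizations of $u,v$ after the cut, and let primes on $\chi$ denote covariances after the cut. If $u_1$ lies on the side of $u$ and $v_1$ on the side of $v$, a direct computation gives
\begin{equation}\label{cut}
\chi_{u_1v_1}=\frac{\theta\,\chi'_{u_1u}\chi'_{vv_1}}{(1+\theta\mu\mu')^2},\qquad
p_{uv}=\frac{\theta^2(1-\mu^2)(1-\mu'^2)}{(1-\theta^2\mu^2)(1-\theta^2\mu'^2)}\asymp\theta^2s_u^2s_v^2 .
\end{equation}
In particular $p_{uv}\le\bar\theta^2$.

The cut changes $\log Z$ by a bounded amount. By Lemma \ref{tilt}, the two sides are therefore independent up to a bounded factor in the density. Each variance or covariance within one side also changes by a bounded factor. To see this, note that a covariance is four times the determinant of the two-spin marginal. That marginal is a normalized product of transfer matrices, and the cut removes one bounded diagonal factor of determinant one.

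By \eqref{mecke} and \eqref{cut}, $a_{n+n'+1}\asymp a_na_{n'}$. Also $a_0>0$, because $|Tm|<1$. Fekete's lemma, applied in both directions, gives $a_n\asymp\Lambda^n$.

For general $\mathsf T$, cut all edges incident to the root, a leaf or a branch point. There are $O(k)$ of them. By \eqref{cut}, $\prod p_e$ is comparable to a product of three kinds of factors: $\theta^2$ for each cut edge, a bounded power of $s_v$ for each of these special vertices, and the squared end-to-end covariance of each remaining path. After the cuts these factors are independent. A path with $n$ edges contributes $c^{-n}a_n$, and the other factors contribute positive constants. Additional factors $s_v^2$ change only those constants.
\end{proof}

\subsection{The upper bound}

We use the linear estimator from the reconstruction problem \cite{EKPS}. Let $L_n=\sum_{|v|=n}\chi_{ov}(\sigma_v-\langle\sigma_v\rangle)$. Then $\E\langle(M_n-\langle\sigma_o\rangle)L_n\rangle=a_n$. For any two vertices $v,w$,
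\begin{equation}\label{tri}
\chi_{ov}\chi_{vw}\chi_{wo}=s_o^2s_v^2s_w^2\prod_ep_e,
\end{equation}
with the product over the subtree spanned by $o,v,w$. If $\Lambda>1$, Lemma \ref{sub} gives
\[
\E\langle L_n^2\rangle\le C\sum_{j\le n}\Lambda^{2n-j}\le Ca_n^2 .
\]
By Cauchy--Schwarz, $\E(M_n-\langle\sigma_o\rangle)^2\ge\kappa$ for all $n$. This contradicts $M_n\to\langle\sigma_o\rangle$. Hence $\Lambda\le1$.

\subsection{The lower bound}

It remains to prove that $\inf_na_n>0$. Put
\[
\nu(x)=\E(m-\E_xm)^2,\qquad x_*=\inf\{x:\nu(x)=0\}.
\]
We distinguish three cases, according to how the last randomness of $m$ is revealed.

Let $X$ be the root magnetization in the depth $n$ model built on $m$, so that $X\simeq m$ under the tilt $D$. Delete a vertex $i$ of depth $n$. In the remaining model, let $X^i$ be the root magnetization, $\mu$ the magnetization of the parent of $i$, $\chi^i$ the covariance of these two spins, and $D^i$ the density of the tilt. Then
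\begin{equation}\label{leaf}
X=X^i+\chi^i\frac{\theta m_i}{1+\theta m_i\mu},\qquad D\le CD^i,\qquad \E\sum_iD^i(\chi^i)^2=c\,a_{n-1}.
\end{equation}
The last identity follows from Mecke's formula and Lemma \ref{pure}. In \eqref{leaf} and in the first two cases, $\E$ is the untilted expectation.

\paragraph{Case 1: $x_*=0$.} Here $Y(x)=\xi$ for $x>0$, so all tilts are trivial. If $m=0$, then $a_n=(c\,\E\theta^2)^n\ge1$ by \eqref{SG}. Otherwise, condition on everything except the signs of the $m_i$. Since $X$ is odd in these signs, the Efron--Stein inequality and \eqref{leaf} give $\E m^2=\E X^2\le Ca_{n-1}\E m^2$.

\paragraph{Case 2: $x_*>0$ and $\nu(x)\to0$ as $x\uparrow x_*$.} Fix $n$ and let $x\uparrow x_*$, writing $\nu=\nu(x)>0$. Put $\Delta_i=m_i-\E_xm_i$. Let $\bar X$ be the value of $X$ at the fields $\E_xm_i$, and let $g_i$ be its change when only the $i$th field is restored to $m_i$. Since $X$ is smooth in the fields,
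\[
X-\bar X=\sum_ig_i+O\Big(\sum_{i\ne j}|\Delta_i\Delta_j|\Big),\qquad g_i=O(|\Delta_i|),\qquad \E_xg_i=O(\E_x\Delta_i^2).
\]
The remainder has second moment $O_n(\nu^2)$.

For $i\ne j$, conditional independence gives $\E[(\E_xD)g_ig_j]=O_n(\nu^2)$, and also $\|g_ig_j\|_{L^2}=O_n(\nu)$. In the present case $D$ is measurable for $\bigvee_{x<x_*}\cF_x$, so $\E_xD\to D$ in $L^2$. The cross terms $\E[Dg_ig_j]$ therefore sum to $o(\nu)$.

The variables $D^i$ and $\chi^i$ do not involve the $i$th copy. So \eqref{leaf} bounds the sum of the diagonal terms by $(Ca_{n-1}+o(1))\nu$, with $C$ independent of $n$. Since $\bar X$ is $\cF_x$-measurable and $X\simeq m$,
\[
\nu\le\E\,D(X-\bar X)^2\le(Ca_{n-1}+o(1))\,\nu .
\]
Hence $a_{n-1}\ge1/C$.

\paragraph{Case 3: $x_*>0$ and $\nu(x)\ge\nu_0>0$ for all $x<x_*$.} Take a dyadic $y\in(0,x_*)$ and put $\epsilon=x_*-y$. Let $m^y$ be the same random variable as $m$, with $\cF_x$ replaced by $\cF$ for all $x>y$. We say that $m^y$ is \emph{advanced}. Put $\delta=m^y-m$. The term $k=2$ of \eqref{norm} gives
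\begin{equation}\label{big}
\|\delta\|^2\ge\tfrac12\,\E\theta^2\,\nu_0^2\,\epsilon .
\end{equation}

\emph{Step 1: advancing has little effect on tilts.} Let $\xi$, with $|\xi|\le B$, be a function of copies of $m$, some of which are advanced. For $x>x_*$ we have $Y(x)=\xi$, so the exponents there play no role. By Lemma \ref{tilt}(a), for $x\le y$ the value $Y(x)$ is within $C_B\epsilon$ of the one obtained by using the exponent $y$ at all times after $y$. The latter does not depend on which copies are advanced. The interval $(y,x_*]$ contributes at most $B\epsilon$ to $\int Y$.

Thus the tilts for different choices of advanced copies have density ratios $1+O(C_B\epsilon)$. Passing from one of these measures to another, with the $\sigma$-algebras fixed, changes a multi-overlap with $k$ leaves by $O(kC_B\epsilon)$, because its word contains at most $2k$ conditional expectations.

The order parameters $T(m^y)$ and $(Tm)^y\simeq m^y$ differ only by such a change of measure. Hence
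\begin{equation}\label{almost}
\|T(m^y)-m^y\|\le C\epsilon .
\end{equation}

\emph{Step 2: the perturbation $\delta$ is not contracted.} Let $\varphi(t)=\Phi[m+t\delta]$. By \eqref{MPf} and \eqref{der}, $\varphi\ge\varphi(0)$ and $\varphi'(0)=0$, so $\varphi''(0)\ge0$. By \eqref{fourth}, $\varphi''$ is concave. The trapezoid rule gives
\[
\varphi'(1)=\int_0^1\varphi''\ge\tfrac12\big(\varphi''(0)+\varphi''(1)\big)\ge\tfrac12\varphi''(1).
\]
By \eqref{der}, \eqref{big} and \eqref{almost}, $|\varphi'(1)|\le C\epsilon\|\delta\|\le C\sqrt\epsilon\,\|\delta\|^2$.

Define $S\eta=c\,K\eta*T(m^y)$ on combinations of mass zero. By \eqref{adj}, $S$ is symmetric for $(\cdot,\cdot)$, and by \eqref{der}, $\varphi''(1)=c\,(\delta,\delta-S\delta)$. Therefore $\|S\delta\|\ge(1-C\sqrt\epsilon)\|\delta\|$. The sequence $\|S^n\delta\|$ is log-convex by Cauchy--Schwarz. So for each fixed $n$,
\begin{equation}\label{low}
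\liminf_{\epsilon\to0}\ \epsilon^{-1}\|S^n\delta\|^2\ge\tfrac12\,\E\theta^2\,\nu_0^2 .
\end{equation}

\emph{Step 3: its propagation is controlled by $a_{n-1}$.} Consider a path of $n$ vertices whose fields are copies of $T(m^y)$. Attach to its last vertex one further vertex $i$, with field $m^y$ or $m$. The magnetization $X$ of the first vertex defines two order parameters, and $S^n\delta$ is $c^n$ times their difference.

By Step 1 we may compute both multi-overlaps under the tilt in which no copy is advanced, with an error $O_n(k\epsilon)$. They then differ only through the $\sigma$-algebras. They are equal unless $\tau$ has a branch point with time in $(y,x_*]$, an event of probability at most $k^2(\epsilon+1/r)$.

As in \eqref{leaf}, $X=X^i+\Delta$ with $|\Delta|\le C|\chi^i|$. The variables $X^i$ and $\chi^i$ depend only on advanced copies, so they are measurable at all times after $y$. Cut $\tau$ just after time $y$. A resulting subtree with $j$ leaves defines a word $W(X)$, and $X^i,\chi^i$ can be taken out of all its conditional expectations. Taylor's formula for $t\mapsto W(X^i+t\Delta)$ gives, for either family of $\sigma$-algebras,
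\[
\E_yW(X)=\E_y\big[(X^i)^j+j(X^i)^{j-1}\Delta\big]+O\big(j^2\,\E_y(\chi^i)^2\big).
\]
The full multi-overlap is $1$-Lipschitz in $L^1$ in each of these variables. So the two multi-overlaps differ by at most $Ck^2\E(\chi^i)^2$. By Lemma \ref{tilt}(c) and \eqref{mecke}, $c^n\E(\chi^i)^2\le Ca_{n-1}$. Inserting these bounds in \eqref{norm}, we get
\[
\|S^n\delta\|^2\le Ca_{n-1}^2\,\epsilon+C_n\epsilon^2 .
\]
With \eqref{low} this gives $a_{n-1}\ge\kappa$.

\medskip
In all three cases $\Lambda\ge1$. This proves Proposition \ref{marg}, and shows that \eqref{steiner} holds with $\Lambda=1$. \qed

\section{The spectrum of small oscillations}

In this section we prove Theorem \ref{main}. The first subsection writes the resolvent in terms of a positive recursion and bounds its solution. The second identifies the leading term of that solution.

\subsection{The resolvent recursion}

For $\lambda>0$ let $G_\lambda=(H+\lambda)^{-1}_{oo}$. It is the supremum of $2\psi_o-\psi\cdot(H+\lambda)\psi$ over finitely supported $\psi$, and hence the limit of the same quantity for the restriction of $H$ to $\TT_n$. Eliminating vertices from the leaves by Schur complements, as in \cite{AAT}, we find from \eqref{H}
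\begin{equation}\label{ric}
U=\lambda s^2+\cL f(U),\qquad \frac1{f(U)}=\frac1U+1-p,
\end{equation}
\begin{equation}\label{green}
G_\lambda=\frac{s_o^2}{1+U_o},\qquad U_o=\lambda s_o^2+\sum_{w\sim o}p_{ow}f(U)_{ow}.
\end{equation}
Here $U$ is a covariant function of a directed edge, and $(s^2)_{vw}=s_w^2$. It is the decreasing limit of the iterates of \eqref{ric} started from $U=\infty$. These iterates are nonnegative and concave in $\lambda$, and $f$ is increasing and concave. So $f(U)/\lambda$ increases as $\lambda$ decreases.

\begin{lemma}\label{apriori}
For all $k$ and $\lambda\le1$, $\|U\|_k\le C_k\sqrt\lambda$. There is a nonzero replicon mode.
\end{lemma}

\begin{proof}
Let $\Sigma_n=\sum_{|v|=n}\rho_{ov}^2$. Expand $\Sigma_n^k$ as a sum over $k$ paths from the root, and let $h$ be the largest depth at which two of them meet. The term is at most $\bar\theta^{2h}\prod p_e$, with the product over the union of the paths. For given $h$ there are at most $C_k(h+1)^k$ shapes of this union. By \eqref{steiner}, $\E\Sigma_n^k\le C_k$ for all $n$.

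Since $(\cL^n1)_{wo}\le\Sigma_n$, mass transport gives $\|\cL^n1\|_k\le C_k$. Also $\|\cL^n1\|_1\ge a_{n+1}\ge\kappa$. The operator $\cL$ is bounded from $L^{2k}$ to $L^k$, because the degrees have all moments. So a weak limit point of $R^{-1}\sum_{n<R}\cL^n1$ is a nonzero replicon mode.

By Cauchy--Schwarz, $a^2f(U)\le b^2U+(a-b)^2/(1-p)$ for all real $a,b$. With $b_n=1-n/R$, equation \eqref{ric} gives
\[
b_n^2U\le\lambda+\cL\big(b_{n+1}^2U+CR^{-2}\big),\qquad 0\le n<R .
\]
Iterating, $U\le C(\lambda+R^{-2})\sum_{n\le R}\cL^n1$. Take $R=\lceil\lambda^{-1/2}\rceil$.
\end{proof}

Thus $U_o=O(\sqrt\lambda)$ in every $L^k$, and $G_\lambda\uparrow s_o^2$ almost surely. The spectral theorem gives
\begin{equation}\label{stj}
\int\frac{\lambda\,d\cN_o(t)}{t(t+\lambda)}=s_o^2-G_\lambda=\frac{s_o^2U_o}{1+U_o}.
\end{equation}
In particular $\cN_o(\lambda)\le2\lambda U_o$, which proves the last assertion of Theorem \ref{main}.

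\subsection{The amplitude}

For covariant functions with all moments, define
\[
[F,W]=\E\sum_{w\sim o}p_{ow}F_{wo}W_{ow},\qquad \ell(W)=[s^2,W].
\]
The pairing is symmetric by mass transport. The expression $[\cL F,W]=\E\sum_{w\ne z}(pF)_{oz}(pW)_{ow}$ is also symmetric in $F$ and $W$. Hence, for every replicon mode $W$,
\begin{equation}\label{inv}
[\cL F,W]=[F,W].
\end{equation}

For three replicon modes put $\Theta(V,V',W)=[(1-p)VV',W]$. In $[VV',W]$, expand $V_{wo}$ and $V'_{wo}$ using $V=\cL V$ and $V'=\cL V'$. The diagonal terms sum to $[\cL(pVV'),W]=[pVV',W]$. Therefore
\begin{equation}\label{theta}
\Theta(V,V',W)=\E\sum_{\substack{w,y,z\sim o\\ \text{distinct}}}(pV)_{oy}(pV')_{oz}(pW)_{ow},
\end{equation}
and $\Theta$ is a symmetric trilinear form.

By Lemma \ref{apriori}, every sequence $\lambda\downarrow0$ has a subsequence along which $U/\sqrt\lambda$ converges weakly in every $L^k$, $k<\infty$. Call the limit $V$. By \eqref{ric}, $U-\cL U=O(\lambda)$ in every $L^k$, so $V$ is a replicon mode.

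\begin{lemma}\label{EL}
For every replicon mode $W$, $\Theta(V,V,W)=\ell(W)$.
\end{lemma}

\begin{proof}
All limits are taken along the subsequence. Put
\[
g=U-f(U)=(1-p)U^2+O(U^3).
\]
Pairing \eqref{ric} with $W$ and using \eqref{inv} gives $[g,W]=\lambda\ell(W)$. By weak lower semicontinuity, $\Theta(V,V,W)\le\ell(W)$.

For the reverse inequality, let $I$ be the indicator of $\{V=0\}$. This set is not negligible, since it contains the edges that point into finite branches. We treat the contribution of these edges as part of the source, and define
\[
\zeta_\lambda=(1-I)\big(s^2+\lambda^{-1}\cL(If(U))\big).
\]
This function increases as $\lambda$ decreases. If $V$ vanishes on an edge, it vanishes on all its successors. So \eqref{ric} gives $\lambda\zeta_\lambda=\lambda s^2+\cL(If(U))-IU$, and by \eqref{inv},
\begin{equation}\label{source}
[\zeta_\lambda,W]=\ell(W)-\lambda^{-1}[Ig,W]\longrightarrow\ell(W).
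\end{equation}
For the limit, note that $IU/\sqrt\lambda$ is nonnegative and tends weakly to zero. It therefore tends to zero in $L^1$, and by Lemma \ref{apriori} in every $L^k$.

Where $V>0$ we have $U-\lambda\zeta_\lambda=\cL((1-I)f(U))$. Cauchy--Schwarz gives
\[
V^2=(\cL V)^2\le(U-\lambda\zeta_\lambda)\,\cL\big(V^2/f(U)\big).
\]
Since $1/(U-a)\ge1/U+a/U^2$ for $0\le a<U$, we obtain, on all edges,
\[
\frac{V^2}U+\zeta_\lambda\frac{\lambda V^2}{U^2}\le\cL\Big(\frac{V^2}U+(1-p)V^2\Big).
\]
The function $V^2/U$ has all moments, because $U\ge\lambda s^2$ and $s_w^{-2}\le C^{\deg w}$. We may thus pair with $W$ and cancel it:
\[
\big[\zeta_\lambda\,\lambda V^2/U^2,\ W\big]\le\Theta(V,V,W).
\]
Fix $\lambda_0,\eta>0$. For $\lambda\le\lambda_0$, the inequality $t^{-2}\ge3-2t$ gives
\[
\zeta_\lambda\frac{\lambda V^2}{U^2}\ge\zeta_{\lambda_0}1_{\{V\ge\eta\}}\Big(3-\frac{2U}{\sqrt\lambda\,V}\Big).
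\]
The right side converges weakly to $\zeta_{\lambda_0}1_{\{V\ge\eta\}}$. Letting $\lambda\to0$ and then $\eta\to0$, we get $[\zeta_{\lambda_0},W]\le\Theta(V,V,W)$. Now let $\lambda_0\to0$ and use \eqref{source}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $W$ be a replicon mode. The symmetry of $\Theta$ and Lemma \ref{EL} give
\[
0\le\big[(1-p)(W-V)^2,\ W+2V\big]=\Theta(W,W,W)-3\ell(W)+2\ell(V),
\]
with equality at $W=V$. By \eqref{theta}, $\ell(V)$ is the maximum $\cA$ in \eqref{amp}. In particular it does not depend on the subsequence. It is positive, as one sees by taking a small multiple of a nonzero replicon mode.

Taking expectations in \eqref{stj},
\[
\int\frac{d\cN(t)}{t(t+\lambda)}=\frac{\ell(U)+O(\lambda)}\lambda\sim\frac{\cA}{\sqrt\lambda}.
\]
Karamata's Tauberian theorem for the Stieltjes transform \cite[Section 1.7]{BGT} gives $\int_0^\lambda t^{-1}d\cN(t)\sim(2\cA/\pi)\sqrt\lambda$. An integration by parts yields \eqref{edge}.
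\end{proof}

\section{The equilibrium relaxation}

In this section we prove Theorem \ref{dyn}. We first pass to the infinite tree, and then test the dynamics on linear functions of the spins.

\paragraph{The limit dynamics.} Construct the dynamics from independent Poisson clocks. Influence reaches a given vertex from distance $L$ within time $t$ with probability at most $(ct)^L/L!$, both on $\mathcal G_N$ and on $\TT$. So the dynamics on $\TT$ is well defined, and it is reversible for the pure state. Let $\chi^t_{uv}$ be the covariance of $\sigma_u(0)$ and $\sigma_v(t)$ in that state. For a covariant kernel $M$, write $\tr M=\E M_{oo}$. By Proposition \ref{local}, $\mathcal C(t)$ exists and
\[
\mathcal C(t)-q_{EA}=\tr\chi^t .
\]

A function invariant under the dynamics is almost surely unchanged by flipping one spin. Indeed, inserting an update of that spin after the last updates of itself and its neighbors before time $t$ is an absolutely continuous operation. Such a function is tail measurable, hence constant in the pure state. By the spectral theorem, $\tr\chi^t$ decreases to zero.

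The Dirichlet form of $\sum_v\psi_v\sigma_v$ is at most $\sum_v\psi_v^2$. So, as quadratic forms on finitely supported vectors,
\begin{equation}\label{forms}
0\le\chi^t\le\chi,\qquad \chi^t\ge\chi-t\,\mathrm{Id}.
\end{equation}

\paragraph{The lower bound.} For $R\ge2$, let $\Gamma_{uv}=\chi_{uv}$ if $u,v$ are at distance at most $R$, and $\Gamma_{uv}=0$ otherwise. We claim that
\begin{equation}\label{diagrams}
\tr\Gamma^2\le CR,\qquad\tr(\Gamma\chi\Gamma)\ge\kappa R^3,\qquad\tr(\Gamma^2\chi\Gamma^2)\le CR^7 .
\end{equation}
The first bound is Proposition \ref{marg}. In the second, all terms are nonnegative by \eqref{tri}. By Lemma \ref{sub}, each tripod shape with legs of length between $1$ and $R/2$ contributes at least $\kappa$.

In the third, each term is a product of covariances around a cycle of five vertices. The cycle crosses every edge of the subtree they span at least twice, so the term is at most $\prod p_e$ in absolute value. This subtree consists of at most seven paths, each of length at most $2R$. There are thus at most $CR^7$ shapes, and \eqref{steiner} applies to each.

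By mass transport, $\tr(\Gamma\chi^t\Gamma)=\tr(\chi^t\Gamma^2)$. Using \eqref{forms}, \eqref{diagrams} and Cauchy--Schwarz,
\[
\kappa R^3-CtR\le\tr(\chi^t\Gamma^2)\le\big(\tr\chi^t\big)^{1/2}\big(\tr(\Gamma^2\chi\Gamma^2)\big)^{1/2}\le CR^{7/2}\big(\tr\chi^t\big)^{1/2}.
\]
Take $R$ to be a sufficiently large multiple of $\sqrt t$. Then $\tr\chi^t\ge\kappa/R$, which proves the theorem. \qed

\section{Summary and conclusion}

For the zero field spin glass on a Poisson graph with bounded symmetric couplings, the integrated density of small oscillations is asymptotic to $\frac{2\cA}{3\pi}\lambda^{3/2}$ at every positive temperature up to the critical one. The argument does not require solving the full-RSB equations. It uses the minimality of the order parameter and the fact that one edge changes the auxiliary martingale by a bounded factor.

As a formal check, let $c\to\infty$ with $c\,\E\theta^2$ fixed. Then $p_{vw}\approx\theta^2s_v^2s_w^2$ and $W_{vw}\propto s_w^2$, and \eqref{amp} becomes $\cA=(\E s_o^4)^{3/2}(\E s_o^6)^{-1/2}$. This is the amplitude predicted for the SK model \cite{BM,Plefka}.

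Several questions remain open. We have not shown that the spectrum near the edge is absolutely continuous. For the dynamics we have only a lower bound, and below the critical temperature the true decay is expected to be slower than $t^{-1/2}$. Finally, we have used the Poisson law of the degrees, notably in \eqref{MPf} and in the square root $Tm=\pi*\pi$ behind \eqref{fourth}, so regular graphs require a separate treatment.

\appendix
\section{The local limit of the Gibbs measure}

In this appendix we prove Proposition \ref{local}. The limit is the triple built on the order parameter $m^\circ$ of \eqref{m0}.

Let $\phi$ be a function of the graph, couplings and spins in a rooted ball of radius $L$, with $|\phi|\le1$. Give the edges of $\mathcal G_N$ independent uniform labels in $[0,1]$, and fix $\eta>0$. Let $\phi_i$ be the value of $\phi$ around $i$ in the graph of the edges with labels at most $1-\eta$. As $N\to\infty$, it differs from the value in $\mathcal G_N$ with probability $O_L(\eta)$.

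\paragraph{Interpolation.} We use the interpolation of \cite{FL,PT}, with a cascade on the grid $r=r_N\to\infty$. At time $s$, the weight of $(\sigma,\omega)$ is the product of
\begin{itemize}
\item the factor $w_\omega\exp(u\sum_i\phi_i)$;
\item a factor $1+\theta\sigma_i\sigma_j$ for each edge with label at most $s$;
\item at each site $i$, a Poisson$(c(1-s))$ number of factors $1+\theta\sigma_im^\omega$, with independent arrays generated by $m^\circ$.
\end{itemize}
Let $\langle\cdot\rangle_{s,u}$ be the corresponding average. Let $F(s,u)$ be the expected logarithm of the total weight divided by $N$, plus $\frac c2(1-s)\cB_r(Km^\circ,m^\circ)$.

Put $R_k=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^k$. Suppose that $u=0$ or $s\ge1-\eta$. Poisson differentiation and the invariance of the law of $\tau$ give
\[
\partial_sF=-\frac c2\sum_{k\text{ even}}\frac{\E\theta^k}k\,\E\big\langle(R_k-Q_\tau(m^\circ))^2\big\rangle_{s,u}\le0 .
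\]
By \eqref{m0} and the M\'ezard--Parisi formula,
\[
e_N:=F(0,0)-F(1,0)=\Phi_r[m^\circ]-N^{-1}\E\log Z_N\to0 .
\]
Choose $u=u_N>0$ with $u\to0$ and $e_N/u\to0$. Then $F(1-\eta,u)-F(1,u)\le e_N+2u$. So there are times $s=s_N\in[1-\eta,1]$ such that, for all even $k$,
\begin{equation}\label{sync}
\E\big\langle(R_k-Q_\tau(m^\circ))^2\big\rangle_{s,u}\to0 .
\end{equation}
Convexity in $u$ and monotonicity in $s$ give
\begin{equation}\label{conv}
u\,\E\langle\phi_1\rangle_{1,0}\le F(1,u)-F(1,0)\le F(s,u)-F(s,0)+e_N\le u\,\E\langle\phi_1\rangle_{s,u}+e_N .
\end{equation}

\paragraph{The cavity computation.} Delete the vertices of the ball that defines $\phi_1$, and recompute the other $\phi_i$ on the remaining graph. Let $\langle\cdot\rangle'$ be the resulting average. The number of factors affected is tight, and $u\sum_i\phi_i$ changes by $o(1)$ in probability. So \eqref{sync} also holds for $\langle\cdot\rangle'$.

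With probability tending to one the deleted vertices span a tree. Condition on this tree and on the numbers of edges and external factors attached to its vertices. The edges leaving it have independent uniform endpoints and independent symmetric couplings. We have
\[
\langle\phi_1\rangle_{s,u}=\frac{\langle Z_\phi\rangle'}{\langle Z\rangle'}+o(1),
\]
where $Z$ and $Z_\phi$ are the sums over the deleted spins, without and with the factor $\phi$. They are affine in the variable $\theta\sigma_j$ of each leaving edge and in each external variable $\theta m^\omega$. Also $Z$ is bounded above and below.

Approximate $1/\langle Z\rangle'$ by a polynomial, introduce replicas, and average over the endpoints, couplings and arrays. The result is a polynomial in the even multi-overlaps $R$ and $Q$ of subsets of the replicas. By \eqref{sync} we may replace each $R$ by the corresponding $Q$. This amounts to ending every leaving edge on an independent array generated by $m^\circ$.

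The expression now depends on the replicas only through $\tau$, whose law is that of the original cascade. It is therefore the expectation of $\phi$ under the tilt $D_r$, which converges by Lemma \ref{tilt}(b). Outside an event of probability $O_L(\eta)$, this finite system is the depth $L+1$ model built on $m^\circ$.

By \eqref{conv}, $\limsup_N\E\langle\phi_1\rangle_{1,0}\le\E\,\phi(\TT,J,\sigma)+O_L(\eta)$. The spins under $\langle\cdot\rangle_{1,0}$ follow the original Gibbs measure. Letting $\eta\to0$ and repeating the argument for $-\phi$ completes the proof. \qed

\end{document}
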